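# Sparse Bounded Component Analysis without Local Dominance: Quasi-Polynomial Separation of Dependent Sources That Fill the ℓ₁ Ball

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bounded Component Analysis (SBCA) aims to separate dependent sources using only the fact that they lie in an ℓ₁ ball. Its standard guarantees require samples at the vertices or on every facet of the ball, and concern the global optimum of a nonconvex problem. This article gives an algorithm that needs neither kind of sample. An unknown part of the record is drawn i.i.d. from a law that fills the ball up to a volume deficit δ, and the other samples are arbitrary points of the ball. For $p$ sources, the algorithm attains truncated mean squared interference $O(\delta+\varepsilon)$, and the dependence on δ is optimal for $1/p\le\delta\le1$. Its time and sample size are quasi-polynomial in $p/\varepsilon$. They are polynomial in $p$ for fixed accuracy and bounded sample energy. Consequently, every source law whose density on the ball is at least an inverse-polynomial multiple of the uniform density can be separated to inverse-polynomial accuracy in quasi-polynomial time. The same holds for sources uniform on faces of any dimension, with arbitrarily dependent but balanced activity patterns.**

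***Index Terms*—Bounded Component Analysis, Sparse Source Separation, Dependent Sources, Maximum Entropy, Sum of Squares**

## I. Introduction

Bounded Component Analysis replaces the independence hypothesis of Independent Component Analysis (ICA) by knowledge of the source domain [2], [3]. For sparse sources, Babatas and Erdogan [1] took this domain to be the ℓ₁ ball and proposed to maximize

$$J(W)=\frac{\sqrt{\det (W\hat R_yW^T)}}{(\max_n\|Wy(n)\|_1)^p},$$

where $\hat R_y$ is the sample covariance of the mixtures. They proved that the global maximizers separate the sources if the record contains the vertices of the ball. This *local dominance* assumption requires each source to occur alone at full amplitude.

Tatli and Erdogan [4] weakened it to sufficient scattering, under which the convex hull of the samples contains the inscribed ellipsoid. That ellipsoid touches all $2^p$ facets, whereas a sample with $k$ active sources lies on at most $2^{p-k}$ of them. Sufficient scattering therefore needs $2^k$ samples if at least $k$ sources are always active. It fails almost surely if the sources have a density. Neither theorem says how to find the global maximizer.

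Algorithms with running time guarantees use much more than the domain. Anderson, Goyal and Rademacher [5] reduce *exactly uniform* samples from an ℓ₁ ball to ICA. Robust ICA tolerates a small fraction of corrupted samples [6], [7]. Dictionary learning reaches linear sparsity under independence [8] or moment conditions [9], [10]. The closest model to ours is that of Awasthi and Vijayaraghavan [11]. It allows overcomplete dictionaries and adversarially added supports, but keeps the amplitudes random and the sparsity near $\sqrt p$.

The basic claim of SBCA has thus lacked an algorithmic proof. Can sources that merely fill their ball be separated, whatever their dependence, without exponential search? This article shows that they can.

- We introduce a volumetric filling assumption that covers vertices, faces of every dimension, and densities bounded below.
- Under this assumption we give a quasi-polynomial algorithm. It tolerates any number of additional adversarial samples in the ball, and its guarantee does not depend on the conditioning of the mixing matrix.
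- We show that its error, which is linear in the volume deficit δ, is optimal for $1/p\le\delta\le1$.

We know of no earlier subexponential algorithm even for densities bounded below.

The method minimizes volume over a convex family of enclosing *norms*. The final norm defines a log-concave law that is nearly an ICA model, even if the data are far from one. The separator is extracted from this law.

Several ingredients have precedents. Enlarging the model class to gain tractability appears in [12], [13], and Lasserre [14] used the convexity of $\int e^{-F}$ to minimize volume. Our extraction step is related to Hessian-based ICA [15] and stochastic localization [16]. It uses the random contractions and spectral clipping of [10], [17]. Complex-analytic approximation under exponential weights is developed in [18].

Section II describes the setup. Section III proves the main theorem from two propositions, which are established in Sections IV and V. Section VI treats precision and cost, and Section VII concludes.

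| Notation | Explanation |
|---|---|
| $\mathcal B$ | unit ℓ₁ ball of $\mathbb R^p$, $p\ge2$ |
| $c,C$; $a\lesssim b$ | positive absolute constants; $a\le Cb$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $D$, $h$, $\mathsf W_2$ | Kullback–Leibler divergence; entropy; Wasserstein distance |
| $\lambda$ | Laplace law of variance one |
| $\mathrm{err}(A)$ | $\sum_j\min\{1,\sigma_j(A)^2\}$, over the singular values of $A$ |

TABLE I: Notation.

By the Eckart–Young theorem,

$$\mathrm{err}(A)=\min_{A'}\big(\operatorname{rank}A'+\|A-A'\|_F^2\big).\tag{1}$$

Hence $\mathrm{err}(A+A')\le2\,\mathrm{err}(A)+2\,\mathrm{err}(A')$. If $\mathrm{err}(A)<1$, then $\mathrm{err}(A)=\|A\|_F^2$.

## II. Sparse Bounded Component Analysis Setup

### A. Data Model

- The sources $s(1),\dots,s(L)$ lie in $\mathcal B$.
- We observe $y(n)=Hs(n)$, where $H\in\mathbb R^{q\times p}$ is unknown and has full column rank.
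- A number $R\in[1,\sqrt p]$ with $\|s(n)\|\le R/\sqrt p$ for all $n$ is given. The choice $R=\sqrt p$ is always valid. *Bounded energy* means $R=O(1)$.
- The interference of a separator $W$ is $p^{-1}\min_P\mathrm{err}(WH-P)$, where $P$ ranges over signed permutation matrices.

**Definition:** Let $0<\eta\le1/2$ and $\delta\ge0$. A law $\mu$ on $\mathcal B$ is *$(\eta,\delta)$-filling* if every compact convex set $\mathcal K=-\mathcal K$ with $\mu(\mathcal K)\ge1-\eta$ satisfies $\operatorname{vol}\mathcal K\ge e^{-\delta p}\operatorname{vol}\mathcal B$.

**Assumption I:** At $L_0$ unknown positions, the sources are independent draws from an unknown $(\eta,\delta)$-filling law $\mu$. The other sources are arbitrary and may depend on these draws.

### B. Sources That Fill the Ball

Let $\mathcal T$ be a random nonempty subset of $\{1,\dots,p\}$ with $\mathbb E[1_{i\in\mathcal T}/|\mathcal T|]=1/p$ for every $i$. Given $\mathcal T$, draw $s$ uniformly from the unit ℓ₁ sphere of $\mathbb R^{\mathcal T}$. We call the result a *balanced face law*. Every law on $k$-element supports with equal marginals qualifies. For $k=1$ this is the random form of local dominance.

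**Proposition 1:**

1. A law on $\mathcal B$ with density at most $e^{\delta p}/\operatorname{vol}\mathcal B$ is $(\eta,\delta+2\eta/p)$-filling.
2. A balanced face law is $(\eta,2\eta p)$-filling for $\eta\le1/(2p)$.
3. If $\mu\ge\alpha\mu'$ with $\alpha>0$ and $\mu'$ is $(\eta,\delta)$-filling, then $\mu$ is $(\alpha\eta,\delta)$-filling.

*Proof:* Items 1 and 3 follow from the definition and $1-\eta\ge e^{-2\eta}$.

For item 2, enlarge $\mathcal K$ by an arbitrarily small ball, so that it is the unit ball of a norm $F$. Sign symmetry and Jensen's inequality give $\mathbb EF(s)\ge F(e_i)\mathbb E|s_i|=F(e_i)/p$. Thus $F\le p\,\mathbb EF(s)$ on $\mathcal B$. It follows that $\mathbb EF(s)\le1+\eta p\,\mathbb EF(s)$, and so $\mathbb EF(s)\le e^{2\eta p}$.

Let $\ell$ have density $2^{-p}e^{-\|\ell\|_1}$, and let $\ell_{\mathcal T}$ be its restriction to $\mathcal T$. The direction $\omega=\ell/\|\ell\|_1$ is uniform on the sphere and independent of $\|\ell\|_1$. The same holds in each $\mathbb R^{\mathcal T}$. Jensen's inequality over $\mathcal T$ gives

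$$\mathbb EF(s)=\mathbb EF(\ell_{\mathcal T}/|\mathcal T|)\ge\mathbb EF(\ell/p)=\mathbb EF(\omega).$$

Finally, $\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal B=\mathbb E[F(\omega)^{-p}]\ge(\mathbb EF(\omega))^{-p}$. ∎

### C. Standard Tools

**(T1)** An isotropic log-concave density in dimension one or two is at most $Ce^{-c\|x\|}$. For every log-concave law and seminorm $F$, $(\mathbb EF^4)^{1/4}\lesssim\mathbb EF$ [19].

**(T2)** If $\pi\propto e^{-V}$ and $V-\|x\|^2/2$ is convex, then $\operatorname{Cov}\pi\preceq I$ and [20]

$$\mathsf W_2^2(\pi',\pi)\le2D(\pi'\|\pi)\le\mathbb E_{\pi'}\|\nabla\log(d\pi'/d\pi)\|^2.$$

**(T3)** Random vectors in a Euclidean space satisfy

$$\|(\operatorname{Cov}X)^{1/2}-(\operatorname{Cov}X')^{1/2}\|_F^2\le2\,\mathbb E\|X-X'\|^2.$$

This is the Araki–Yamagami inequality [21], applied to the maps $u\mapsto\langle u,X-\mathbb EX\rangle\in L^2$.

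**(T4)** For symmetric $p\times p$ matrices $X_k$ and independent standard Gaussians $g_k$, we have $\mathbb E\|\sum g_kX_k\|\le(2\|\sum X_k^2\|\log2p)^{1/2}$ [22].

**(T5)** A family of sets defined by an existential formula over the reals, with real parameters, has VC dimension polynomial in the length of the formula [23]. For a family of VC dimension $m$, take $C(m/\eta)\log(2/\eta)$ independent samples from a law. With probability $0.99$, every member containing all the samples has measure at least $1-\eta$ [24].

## III. A Maximum Entropy Framework for Sparse BCA

### A. Geometric Optimization over Norms

Restrict the mixtures to their span. We will see that it has dimension $p$, so $H$ may be treated as square.

Call a seminorm $F$ *feasible* if $F(y(n))\le1$ for all $n$. For a norm $F$, set

$$Z(F)=\int e^{-F}=p!\operatorname{vol}\{F\le1\},\qquad\rho_F=e^{-F}/Z(F).$$

Under $\rho_F$, the variable $F(y)$ has the Gamma law with shape $p$ and mean $p$. The unknown norm $F_*(y)=\|H^{-1}y\|_1$ is feasible. Define

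$$\Delta(F)=D(\rho_F\|\rho_{F_*})=\mathbb E_{\rho_F}F_*-p+\log\frac{Z(F_*)}{Z(F)}.\tag{2}$$

Given $F$, we work in coordinates where $\rho=\rho_F$ is isotropic, and abbreviate $\Delta=\Delta(F)$. In these coordinates, write

$$H^{-1}=\sqrt2\operatorname{diag}(r)B,\tag{3}$$

where $r_i>0$ and $B$ has unit rows $b_i$. Then $\Delta$ is the divergence of the law of $\operatorname{diag}(r)By$ from $\lambda^{\otimes p}$.

Throughout, $M=(p/\varepsilon)^{C\log(R/\varepsilon)}$. The two procedures below do not need to know $\Delta$. We assume that $\varepsilon$ is below a small absolute constant, which only affects $C$.

**Proposition 2 (extraction):** Using $\mathrm{poly}(p/\varepsilon)$ operations and evaluations of $F$, one can find, with high probability, unit vectors $v_1,\dots,v_p$ such that, up to order and signs,

$$\sum_i\|v_i-b_i\|^2\lesssim\Delta+\varepsilon .$$

**Proposition 3 (descent direction):** Using $ML^C$ operations and evaluations of $F$, one can find, with high probability, a feasible seminorm $F'$ with

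$$\mathbb E_\rho F'\ge\min\{2p,\ \mathbb E_\rho F_*-\Delta/2-C\varepsilon p\}.$$

It can be evaluated in time $M$. The relation $F'(y)>t$ is given by a fixed existential formula of length at most $M$, with real parameters.

The loss in Proposition 3 is a fraction of the *current* error $\Delta$. This lets a relaxation of logarithmic degree reach inverse-polynomial accuracy.

**Algorithm:**

1. Compute a feasible ellipsoidal norm $F_0$ with $\{F_0\le1\}\subseteq2\sqrt p\operatorname{conv}\{\pm y(n)\}$, that is, an approximate Löwner–John ellipsoid. Set $F=F_0$.
2. Compute $F'$ by Proposition 3. If $\mathbb E_\rho F'>3p$, scale $F'$ down to mean $3p$.
3. If $\mathbb E_\rho F'>(1+2\varepsilon)p$, replace $F$ by $(1-\gamma)F+\gamma F'$, where $\gamma=c\varepsilon/p$, and return to step 2.
4. Otherwise, output the matrix $W$ with rows $\sqrt2v_i$ from Proposition 2, expressed in the original coordinates.

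### B. Global Guarantee

**Theorem 1:** Let $0<\varepsilon<1/2$, and suppose that Assumption I holds with $L_0\ge(M/\eta)\log(2/\eta)$. With probability at least $0.9$, the algorithm stops after at most $M(qL)^C$ arithmetic operations, and its output satisfies

$$\frac1p\min_P\mathrm{err}(WH-P)\le C(\delta+\varepsilon).$$

The algorithm does not use $\mu$, $\eta$, $\delta$ or $L_0$.

*Proof: Termination.* Every iterate is a feasible norm. At an update, $Y=F'-F$ satisfies $Y\ge-F$ and $\mathbb E_\rho Y\ge\varepsilon p$. By (T1), $\mathbb E_\rho Y^4\lesssim p^4$. Also $\mathbb E_\rho e^{2\gamma F}=(1-2\gamma)^{-p}\lesssim1$. Therefore

$$\frac{Z(F+\gamma Y)}{Z(F)}=\mathbb E_\rho e^{-\gamma Y}\le1-\gamma\varepsilon p+\gamma^2\mathbb E_\rho[Y^2e^{\gamma F}]\le1-c\varepsilon^2.$$

Every feasible norm is at most $2\sqrt pF_0$, so $Z(F)\ge(2\sqrt p)^{-p}Z(F_0)$. There are thus $O(\varepsilon^{-2}p\log p)$ updates.

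*Volume of the last iterate.* The last iterate combines $F_0$ and that many outputs of Proposition 3. So $\{s:F(Hs)\le1\}$ belongs to a family, fixed in advance, whose complements have an existential description. After enlarging the constant in $M$, its VC dimension is at most $M$. Include in the family all hyperplanes through the origin and all invertible linear images of $\mathcal B$.

On the event in (T5), every member containing the record has $\mu$-measure at least $1-\eta$. Filling rules out hyperplanes, so the mixtures span $p$ dimensions. Filling also gives $Z(F)\ge e^{-\delta p}Z(F_*)$.

*Divergence of the last iterate.* The stopping rule and Proposition 3 give $\mathbb E_\rho F_*-p\le\Delta/2+C\varepsilon p$. Substitution in (2) yields

$$\Delta\le2\delta p+C\varepsilon p.$$

*Interference.* Put $\Delta'=(\delta+\varepsilon)p$ and $N=\operatorname{diag}(r)B$. Let $V$ have rows $v_i$, ordered and signed as in Proposition 2. Lemma 1 below and (1) give $\mathrm{err}(N-B)\lesssim\Delta'$, by counting the rows with $|r_i-1|>1$ in the rank. Hence $\mathrm{err}(V-N)\lesssim\Delta'$. By Lemma 1 again, $\mathrm{err}(N-U)\lesssim\Delta'$ for an orthogonal $U$.

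The last bound shows that $N$ has $O(\Delta')$ singular values below $1/2$. So $N^{-1}$ is the sum of a matrix of rank $O(\Delta')$ and a matrix of norm at most $2$. Since $WH-I=(V-N)N^{-1}$, formula (1) gives $\mathrm{err}(WH-I)\lesssim\Delta'$. ∎

**Corollary:** Let $0<\tau<1/2$ and $\alpha>0$. Suppose that $\mu\ge\alpha\mu'$, where $\mu'$ is uniform on $\mathcal B$ or is a balanced face law. Let the record contain $\alpha^{-2}(p/\tau)^{C\log(p/\tau)}$ independent draws from $\mu$, together with arbitrary other points of $\mathcal B$. Then, in time polynomial in $qL$ and with probability $0.9$, the algorithm returns $W$ with

$$\min_P\|WH-P\|_F\le\tau,\qquad J(W)\ge(1-3p^{3/2}\tau)\sup J.$$

*Proof:* Take $R=\sqrt p$, $\varepsilon=c\tau^2/p$ and $\eta=\alpha\varepsilon/p$. Proposition 1 allows $\delta=2\varepsilon$, so Theorem 1 gives the first bound.

Up to a common factor, $J=|\det G|/\max_n\|Gs(n)\|_1^p$ with $G=WH$. The volume bound for linear images of $\mathcal B$ makes this at most $e^{\delta p}\le e^{\tau^2}$ for every $G$. For the output it is at least $(1-\tau)^p(1+\sqrt p\,\tau)^{-p}$. ∎

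### C. Optimality of the Error

**Theorem 2:** For $1/p\le\delta\le1$, there are two models with $(1/4,\delta)$-filling sources and mixing matrices $H_1,H_2$ that have the same mixture law, and for which every $W$ satisfies

$$\max_{j=1,2}\ \frac1p\min_P\mathrm{err}(WH_j-P)\ge c\delta.$$

*Proof:* Let $O$ rotate $\lfloor p/2\rfloor$ disjoint coordinate planes by the angle $\phi=c\sqrt\delta$. Take $H_1=I$ and $H_2=O$, and let the mixtures be uniform on $\mathcal B\cap O\mathcal B$.

Write $F_j=\|H_j^{-1}\cdot\|_1$ and $\bar F=(F_1+F_2)/2$. In each plane the two norms differ by at most $C\phi\|y\|$. The corresponding Laplace densities therefore have Hellinger affinity at least $1-C\phi^2$, and $Z(\bar F)\ge e^{-C\phi^2p}Z(F_1)$.

Under $\rho_{\bar F}$ the planes are independent. Each contributes to $F_1-F_2$ a term of variance $O(\phi^2)$. Its mean is zero, since reflection in the line at angle $\phi/2$ exchanges the norms. Using $\max(F_1,F_2)=\bar F+|F_1-F_2|/2$ and Jensen's inequality,

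$$\operatorname{vol}(\mathcal B\cap O\mathcal B)/\operatorname{vol}\mathcal B\ge e^{-C\phi^2p-C\phi\sqrt p}\ge e^{-\delta p/2}.$$

As $3/4\ge e^{-\delta p/2}$, both source laws are $(1/4,\delta)$-filling. For signed permutations $P_1,P_2$,

$$2\,\mathrm{err}(W-P_1)+2\,\mathrm{err}(WO-P_2)\ge\mathrm{err}(P_1O-P_2)\ge\tfrac14\|P_1O-P_2\|_F^2\ge c\phi^2p.\qquad∎$$

## IV. Extraction of the Separator

This section proves Proposition 2. The error must be linear in $\Delta$, with no factor depending on $p$.

### A. Near Orthogonality

**Lemma 1:** In (3), the following hold for $y\sim\rho$:

1. $\sum_i\min\{|r_i-1|,(r_i-1)^2\}\lesssim\Delta$.
2. $D(\operatorname{law}(By)\|\lambda^{\otimes p})\lesssim\Delta$.
3. The orthogonal polar factor $U$ of $B$ satisfies $\|B-U\|_F^2\lesssim\Delta$.

*Proof:* Cauchy–Schwarz and the comparison of Hellinger distance with divergence give

$$|\mathbb E_\pi f-\mathbb E_{\pi'}f|^2\lesssim(\mathbb E_\pi f^2+\mathbb E_{\pi'}f^2)\,D(\pi\|\pi').\tag{4}$$

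Let $x=\operatorname{diag}(r)By$. Let $k_i$ and $k_i'$ be the divergences of $x_i$ and $x_i/r_i$ from $\lambda$. Let $\Theta=\sum_iI(x_i;x_{<i})$ be the total correlation. Then $\Delta=\Theta+\sum k_i$, and the divergence in item 2 is $\Theta+\sum k_i'$.

By (T1) and the Gaussian entropy bound, $k_i'\le C$ and $k_i\ge cr_i-\log r_i-C$. So outside a fixed interval $r_i\in[1/C,C]$, we have $k_i'+|r_i-1|\lesssim k_i$. Inside it, (4) gives

$$|r_i^2-1|+\big|\sqrt2\,\mathbb E|x_i|-1\big|\lesssim\sqrt{k_i},$$

and therefore

$$k_i'-k_i=(\sqrt2\,\mathbb E|x_i|-1)(r_i^{-1}-1)+(r_i^{-1}-1+\log r_i)\lesssim k_i.$$

This proves items 1 and 2.

Now let $(X,Y)$ be a centered log-concave pair with unit variances and correlation $\kappa$. Applying (4) to $XY$ gives $\kappa^2\lesssim I(X;Y)$. Also,

$$I(X;Y)\ge h(X)-h(X-\kappa Y)\ge-\tfrac12\log(1-\kappa^2)-C.$$

Together these imply $-\log(1-\kappa^2)\lesssim I(X;Y)$.

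Apply this to each $x_i$ and its best linear predictor from $x_{<i}$. Summation gives $-\log\det BB^T\lesssim\Theta$. Since $\operatorname{tr}BB^T=p$,

$$\|B-U\|_F^2=2\sum_j(1-\sigma_j(B))\le-\log\det BB^T\lesssim\Delta.\qquad∎$$

### B. Posterior Covariances

Let $a_i$ be the rows of $U$. On the space of symmetric matrices, let $\mathcal P_0$ be the orthogonal projector onto the span of the $a_ia_i^T$.

Draw $y_0\sim\rho$ and an independent standard Gaussian vector $g$, and form the random matrix

$$S=\operatorname{Cov}(y_0\mid y_0+g)^{1/2}.$$

Let $\mathcal P$ project onto the top $p$ eigenvectors of the covariance operator of $S$. This projector can be computed from $F$.

**Lemma 2:** $\|\mathcal P-\mathcal P_0\|_F^2\lesssim\Delta$.

*Proof:* Rotate coordinates so that $U=I$ and $B$ is positive definite. Let $Q$ be $B$ with its eigenvalues below one raised to one. For $A\in\{I,B,Q\}$, the posterior of $y_0$ given $Ay_0+g$ is

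$$\pi_A(y)\propto\rho(y)\exp\big(-\|A(y-y_0)-g\|^2/2\big).$$

A draw from $\pi_A$ has unconditional law $\rho$. In the variable $Qy$, the law $\pi_Q$ satisfies (T2), and $Q^{-1}$ is a contraction. So for $A\in\{I,B\}$, with $y\sim\pi_A$,

$$\mathbb E\mathsf W_2^2(\pi_A,\pi_Q)\le\mathbb E\big\|Q^{-1}(Q^2-A^2)(y-y_0)-Q^{-1}(Q-A)g\big\|^2\le25\|B-I\|_F^2.\tag{5}$$

The last step uses isotropy, the commutation of $A$ and $Q$, the bound $A\preceq Q$, and $\|Q-A\|_F\le\|B-I\|_F$.

Let $B\pi_B$ denote the image of $\pi_B$ under $B$. Isotropy also gives $\mathbb E\mathsf W_2^2(\pi_B,B\pi_B)\le\|B-I\|_F^2$.

Put $z=By_0+g$. Then $B\pi_B$ is the posterior of $By_0$ given $z$. Let $\nu_z$ be the posterior for the same observation under the prior $\lambda^{\otimes p}$. By (T2), the chain rule for divergence and Lemma 1,

$$\mathbb E\mathsf W_2^2(B\pi_B,\nu_z)\le2\,\mathbb ED(B\pi_B\|\nu_z)\lesssim\Delta.$$

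The law $\nu_z$ is a product. Write $f(z_i)\in[0,1]$ for its coordinate standard deviations. The triangle inequality and (T3) yield

$$\mathbb E\|S-\operatorname{diag}(f(z_i))\|_F^2\lesssim\Delta.\tag{6}$$

Let $\bar f$ and $\omega^2$ be the mean and variance of $f$ under $\lambda*N(0,1)$. The mean of $f^2$ is at most $1/2$, the error of the best linear estimate, while $f(t)\to1$ as $t\to\infty$. Thus $\omega$ is a positive absolute constant.

Let $\kappa_i$ be the expected divergence of the law of $z_i$ given $z_{<i}$ from $\lambda*N(0,1)$. Data processing and the chain rule give $\sum\kappa_i\lesssim\Delta$. The variables

$$\xi_i=f(z_i)-\mathbb E[f(z_i)\mid z_{<i}]$$

are centered and orthogonal. Pinsker's inequality gives

$$\mathbb E(f(z_i)-\bar f-\xi_i)^2\lesssim\kappa_i,\qquad\big(\|\xi_i\|_{L^2}-\omega\big)^2\lesssim\kappa_i.$$

Normalize the $\xi_i$ to orthonormal variables $\xi_i'$, using an independent random sign if $\xi_i=0$. By (6),

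$$\mathbb E\|S-\bar fI-\omega\operatorname{diag}(\xi'_i)\|_F^2\lesssim\Delta.$$

A second use of (T3) gives $\|(\operatorname{Cov}S)^{1/2}-\omega\mathcal P_0\|_F^2\lesssim\Delta$. The lemma follows because $\mathcal P$ is a nearest rank-$p$ projector to $(\operatorname{Cov}S)^{1/2}/\omega$. ∎

### C. Recovering the Rows

**Lemma 3:** Let $\mathcal P$ be a rank-$p$ orthogonal projector, and put $\mathcal E=\mathcal P-\mathcal P_0$ and $\Delta_1=\|\mathcal E\|_F^2$. From $\mathcal P$, in time $\mathrm{poly}(p/\varepsilon)$, one can find with high probability unit vectors with $\sum_i\|v_i-a_i\|^2\lesssim\Delta_1+\varepsilon$, up to order and signs.

*Proof:* View $\mathcal E$ as a four-linear form. It is bounded by one on unit vectors. Let $\chi_i$ be the Frobenius norm of its slice with $a_i$ in one slot, which is the same for each slot. Then $\sum\chi_i^2=\Delta_1$.

Let $X_1,\dots,X_p$ be an orthonormal basis of the range of $\mathcal P$. Let $\Pi$ project onto the eigenvectors of $\sum X_k^2$ with eigenvalue at most $4$. With $O_k=X_k-\mathcal P_0X_k$, we have

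$$\textstyle\sum X_k^2\preceq2\sum(\mathcal P_0X_k)^2+2\sum O_k^2\preceq2I+2\sum O_k^2,\qquad\sum\|O_k\|_F^2\le\Delta_1.$$

Hence $I-\Pi$ has rank at most $\Delta_1$.

Fix a small absolute constant $\beta$. Call $i$ *good* if $\chi_i\le\beta^2$ and $\|(I-\Pi)a_i\|\le\beta^2$. All but $O(\Delta_1)$ indices are good.

*Trials.* Draw $X=\sum g_kX_k$, and let $v^0$ be a top unit eigenvector of $\Pi X\Pi$. Discard it unless

$$\|\mathcal P(v^0v^{0T})-v^0v^{0T}\|_F\le\beta.\tag{7}$$

Apply $C\log(p/\varepsilon)$ iterations of the map $\Psi(v)=\mathcal P(vv^T)v/\|\mathcal P(vv^T)v\|$. Keep the result $v$ if it is defined and $\|v-v^0\|\le8\beta$.

*Every good index is reached.* For good $i$, let $Y$ be $\mathcal P(a_ia_i^T)$ normalized in Frobenius norm. Then $\|\Pi Y\Pi-a_ia_i^T\|\le4\beta^2$. Write $X=g_0Y+X'$, with $g_0$ standard Gaussian and independent of $X'$. By Jensen's inequality and (T4), $\mathbb E\|\Pi X'\Pi\|\lesssim\sqrt{\log p}$.

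So with probability at least $p^{-C}$, we have $g_0\ge\beta^{-2}\|\Pi X'\Pi\|$. In that event $v^0$ is within $C\beta^2$ of $\pm a_i$ and passes (7). With high probability, polynomially many trials reach every good index.

*Two kinds of kept vectors.* Apply the matrix in (7) to a good $a_i$. With $t_i=\langle v^0,a_i\rangle$, this gives $|t_i|\sqrt{1-t_i^2}\le2\beta$. So either $|t_i|\le3\beta$, or $v^0$ is within $4\beta$ of $\pm a_i$.

Suppose the latter holds for some good $i$, say with the plus sign. Expanding around $a_i$, with $\mathcal P_0(vv^T)v=\sum_j\langle v,a_j\rangle^3a_j$, gives

$$\|\Psi(v)-a_i\|\lesssim\chi_i+\|v-a_i\|^3\qquad\text{for }\|v-a_i\|\le4\beta.$$

The iterates stay in this neighborhood, and the result is kept. It is within $C\chi_i+\varepsilon/p$ of $a_i$. We say that it *represents* $i$.

Call every other kept vector *spurious*. Let $\mathcal X$ be spanned by the $a_ia_i^T$ with $i$ not good, together with the eigenvectors of $\mathcal E$ whose eigenvalues exceed $\beta$ in modulus. Its dimension $m_0$ is $O(\Delta_1)$. For a spurious vector, $\sum_{\rm good}t_i^4\le9\beta^2$. By (7), $v^0v^{0T}$ is within $5\beta$ of $\mathcal X$, so $vv^T$ is within $21\beta$ of it.

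*Selection.* Scan the kept vectors. Accept $v$ if $vv^T$ is at distance at least $1/2$ from the span of the matrices already accepted. Each index has at most one accepted representative.

Suppose that $m$ spurious vectors are accepted. The Gram matrix of their matrices $vv^T$ has trace $m$ and determinant at least $4^{-m}$. If $m>2m_0$, its $m-m_0$ smallest eigenvalues sum to at most $(21\beta)^2m$. The arithmetic–geometric mean inequality then bounds the determinant by $2^m(21\beta)^{2(m-m_0)}\le(42\beta)^m$. This is impossible for small $\beta$, so $m\le2m_0$.

Let $\mathcal I$ be the set of indices with an accepted representative $v_i$. Project the orthonormal matrices $a_ia_i^T$ onto the accepted span, which has dimension $|\mathcal I|+m$. For $i\in\mathcal I$, the squared projection is at least $1-4\|v_i-a_i\|^2$. For a good $i\notin\mathcal I$, it is at least $1-(1/2+8\beta)^2$, because a representative was rejected. The squared projections sum to at most the dimension. Hence only $O(\Delta_1+\varepsilon)$ good indices lie outside $\mathcal I$.

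Finally, truncate the accepted list to $p$ vectors, or pad it with arbitrary unit vectors. At most $m$ vectors are removed, and each unmatched row contributes at most $4$ to the error. ∎

Lemmas 1–3 prove Proposition 2.

## V. Computing a Descent Direction

This section proves Proposition 3. We search around each $v_i$ at all scales simultaneously.

A *cell* is a pair $\mathsf c=(v_i,\theta)$, where $\theta$ runs through $2,1,\frac12,\dots$ down to the first value not exceeding $\sqrt\varepsilon$. It describes the rows $w_{\mathsf c}(u)=v_i+\theta u$ with $\|u\|\le1$.

### A. Polynomial Substitutes for the Sign

**Lemma 4:** Fix $\varepsilon_0>0$. For $0<\zeta<1/2$, each cell and each $y$, one can construct sums of squares $\sigma_\pm^y(u)$ of degree at most $2d$, with $d=O_{\varepsilon_0}(\log(1/\zeta))$, such that for all $\|u\|\le1$,

$$\Lambda_{\mathsf c}(u):=\mathbb E_\rho[(\sigma_+^y-\sigma_-^y)\langle w_{\mathsf c}(u),y\rangle]\ge\mathbb E_\rho|\langle w_{\mathsf c}(u),y\rangle|-\varepsilon_0\theta^2-\zeta,\tag{8}$$

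$$\Xi_{\mathsf c}(u):=\mathbb E_\rho(\sigma_+^y+\sigma_-^y-1)^2\le\zeta^2.\tag{9}$$

*Proof:* Put $z=\langle v_i,y\rangle$ and $t=\langle u,y\rangle$. Applying (T1) in a plane containing $v_i$ and $u$ gives

$$\Pr(|z|\le a,\ |t|\ge k)\lesssim ae^{-ck}.\tag{10}$$

Let $T$ be a large integer. A Fejér mean of the square wave of period $8T$ gives a trigonometric polynomial $\varphi$ with $|\varphi|\le1$ everywhere and $|x|-x\varphi(x)\le T^{-2}$ for $|x|\le2T$.

First use the multiplier $\operatorname{sign}z$ when $|z|>T\theta$, and $\varphi(z/\theta+t)$ otherwise. Its product with $z+\theta t$ falls short of $|z+\theta t|$ by at most

$$\theta T^{-2}\,1_{|z|\le T\theta}+4\theta|t|\,1_{|t|>T,\ |z|\le\theta|t|}.$$

By (10), the expected loss is at most $C\theta^2(T^{-1}+\sum_{k\ge T}k^2e^{-ck})$. Fix $T$ so that this is at most $\varepsilon_0\theta^2$.

We next replace the multiplier by polynomials. Fix $b>0$ so that $\mathbb Ee^{4b|t|}\le C$ for all $\|u\|\le1$. The map

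$$\psi(\xi)=\frac{2b}{\pi}\log\frac{1+\xi}{1-\xi}$$

sends the unit disk onto the strip $|\mathrm{Im}\,\psi|<b$. Write $e^{\mathrm it\psi(\xi)}=\sum_kP_k(t)\xi^k$. Since $\psi(0)=0$, each $P_k$ is a polynomial of degree at most $k$. Cauchy's estimate gives $|P_k(t)|\le e^{b|t|}$. For each fixed real frequency $\omega$, truncating at degree $d$ and setting $\xi=\psi^{-1}(\omega)$ therefore approximates $e^{\mathrm i\omega t}$ within $C_\omega e^{-c_\omega d}e^{b|t|}$.

By the Fejér–Riesz theorem, $(1\pm\varphi)/2=|A_\pm|^2$ for trigonometric polynomials $A_\pm$. When $|z|\le T\theta$, replace each $e^{\mathrm i\omega t}$ in $A_\pm(z/\theta+t)$ by its approximation, and let $\sigma_\pm^y$ be the squared modulus of the result. It is a sum of two real squares. It differs from $(1\pm\varphi)/2$ by at most $C_Te^{-c_Td}e^{2b|t|}$. When $|z|>T\theta$, set $\sigma_\pm^y=(1\pm\operatorname{sign}z)/2$.

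For $d=C_T\log(1/\zeta)$, this proves (9). By Cauchy–Schwarz it also proves (8), with $\zeta/2$ in place of $\zeta$.

To bound the coefficients, reset $\sigma_\pm^y=1/2$ when $\|y\|>C\sqrt p/\zeta$. By Chebyshev's inequality and Cauchy–Schwarz, this costs at most $\zeta/2$ in (8). ∎

### B. A Convex Program over Seminorms

The absolute constants $C_1$ and $\varepsilon_0$ are chosen in Section V-C. Set

$$K=R^2/\varepsilon,\qquad b_0=\varepsilon p/K,\qquad\zeta^2=\varepsilon^3/(2C_1K).$$

Then $d=O(\log(R/\varepsilon))$.

For each cell, introduce a linear functional $\mathcal L_{\mathsf c}$ on polynomials in $u$ of degree at most $4d$. Require it to be nonnegative on all polynomials $f^2$ and $(1-\|u\|^2)f^2$ within this degree. These are semidefinite constraints. They imply $|\mathcal L_{\mathsf c}[u^\alpha]|\le\mathcal L_{\mathsf c}[1]$ for every monomial.

Let $\sigma$ assign to each cell two sums of squares of degree at most $2d$, with Gram matrices of trace at most $(p/\zeta)^{Cd}$. This is a compact convex set that contains all the assignments $\sigma^y$ of Lemma 4. Define

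$$\mathrm{gain}(\sigma,y)=\sum_{\mathsf c}\mathcal L_{\mathsf c}[(\sigma_+-\sigma_-)\langle w_{\mathsf c}(u),y\rangle],\qquad\mathrm{pen}(\sigma)=\sum_{\mathsf c}\mathcal L_{\mathsf c}[(\sigma_++\sigma_--1)^2],$$

$$F_{\mathcal L}(y)=\max_{\mathrm{pen}(\sigma)\le b_0}\mathrm{gain}(\sigma,y),\qquad\Phi_{\mathcal L}(y)=\max_\sigma\{\mathrm{gain}(\sigma,y)-K\,\mathrm{pen}(\sigma)\}.$$

Both maxima are convex optimization problems. The function $F_{\mathcal L}$ is a seminorm, since exchanging $\sigma_+$ and $\sigma_-$ reverses the gain. The function $\Phi_{\mathcal L}(y)$ is convex and positively homogeneous in $\mathcal L$. Moreover, $F_{\mathcal L}\le\Phi_{\mathcal L}+\varepsilon p$.

Solve the convex program

$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_{\mathsf c}\mathcal L_{\mathsf c}[\Lambda_{\mathsf c}]\\
\text{subject to}\quad&\textstyle\sum_{\mathsf c}\mathcal L_{\mathsf c}[1]\le C_1p,\qquad\sum_{\mathsf c}\mathcal L_{\mathsf c}[\Xi_{\mathsf c}]\le\varepsilon^2b_0,\\
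&\Phi_{\mathcal L}(p\,y(n))\le(1+\varepsilon)p\quad\text{for all }n.\end{aligned}\tag{11}$$

Return $F'=F_{\mathcal L}/(1+3\varepsilon)$. The last constraint makes $F'$ feasible. Its definition supplies the required existential formula, whose parameters are the moments of the $\mathcal L_{\mathsf c}$, the cells and the change of coordinates.

### C. Proof of Proposition 3

*The seminorm attains the value of the program.* Mix $\sigma$, with weight $a$, and the constant assignment $(\frac12,\frac12)$, with weight $1-a$. This multiplies the gain by $a$ and the penalty by $a^2$. Hence

$$\mathrm{gain}(\sigma^y,y)\le F_{\mathcal L}(y)\big(1+\sqrt{\mathrm{pen}(\sigma^y)/b_0}\big).$$

The second constraint of (11) says that $\mathbb E_\rho\mathrm{pen}(\sigma^y)\le\varepsilon^2b_0$. Cauchy–Schwarz and (T1) now give

$$\sum_{\mathsf c}\mathcal L_{\mathsf c}[\Lambda_{\mathsf c}]\le(1+C\varepsilon)\,\mathbb E_\rho F_{\mathcal L}.\tag{12}$$

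*The value is large.* Let $w_i=\sqrt2r_ib_i$ be the true rows, ordered and signed to match the $v_i$. Put $m_i=\max\{1,\|w_i\|\}$. Choose the smallest cell centered at $v_i$ that contains $w_i/m_i$, and write $w_i/m_i=v_i+\theta_iu_i$.

By Lemma 1, $O(\Delta)$ rows have $\|w_i\|<1$, and $\sum(m_i-3)_+\lesssim\Delta$. Whenever $\|w_i\|\ge1$, we have $\theta_i^2\le4\|v_i-b_i\|^2+\varepsilon$. Proposition 2 therefore gives

$$\sum_im_i\theta_i^2\le C_2(\Delta+\varepsilon p),\tag{13}$$

where $C_2$ does not depend on $\varepsilon_0$ or $C_1$.

By (T1), $\mathbb E_\rho|\langle w,y\rangle|\ge c_0\|w\|$ for an absolute $c_0>0$. Choose

$$\varepsilon_0=\min\{1/(2C_2),\,c_0/16\},\qquad C_1=2+6/c_0.$$

On the chosen cells take $\mathcal L_{\mathsf c}[f]=m_if(u_i)$, and take zero on the others. At $u_i$, we have $|\sigma_+-\sigma_-|\le\sigma_++\sigma_-$. Also $\sup_a\{a|t|-K(a-1)^2\}=|t|+t^2/(4K)$. Thus

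$$\Phi_{\mathcal L}(p\,y(n))\le p\|s(n)\|_1+\frac{p^2\|s(n)\|^2}{4K}\le(1+\varepsilon/4)p.$$

If $\sum m_i\le C_1p$, then (9) shows that this $\mathcal L$ is feasible. By (8) and (13), its value is at least $\mathbb E_\rho F_*-\Delta/2-C\varepsilon p$.

Otherwise, multiply $\mathcal L$ by $a=C_1p/\sum m_i<1$, which makes it feasible. Since $\|w_i\|\ge m_i-1$ and $4\varepsilon_0+\zeta\le c_0/2$, its value is at least

$$a\sum_i\big(c_0(m_i-1)-c_0m_i/2\big)\ge c_0(C_1/2-1)p=3p.$$

Combining the two cases with (12) proves the bound on $\mathbb E_\rho F'$. ∎

## VI. Precision and Computational Cost

Cost is counted in real arithmetic operations. We use two standard algorithms.

- A log-concave density with an evaluation oracle can be sampled to small total variation error in time polynomial in the dimension, the inverse error and the logarithm of its aspect ratio [25], after ellipsoidal rounding [26].
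- The ellipsoid method optimizes over a convex body with a weak separation oracle in time polynomial in the dimension and the logarithms of the aspect ratio and inverse error [26].

*Sampling.* All iterates satisfy $e^{-\mathrm{poly}(p/\varepsilon)}F_0\le F\le2\sqrt pF_0$. So $\rho_F$ and its Gaussian posteriors can be sampled efficiently. Their covariances, and $\operatorname{Cov}S$, can be estimated to any inverse-polynomial accuracy. Lemma 2 remains valid up to an additive $\varepsilon$, since its last step applies equally to an estimate of $(\operatorname{Cov}S)^{1/2}$.

*Whitening.* An inverse-polynomial whitening error replaces the channel $I$ by a nearby matrix $A$. The first inequality in (5), with $Q=I$, bounds the resulting error. Elsewhere, approximate isotropy changes only constants and additive $O(\varepsilon)$ terms. In step 3, it suffices to estimate $\mathbb E_\rho F'$ to relative error $c\varepsilon$, which (T1) permits.

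*The program.* There are $(p+1)^{O(d)}$ monomials per cell. The coefficients of $\Lambda_{\mathsf c}$ and $\Xi_{\mathsf c}$ are expectations of variables bounded by $(p/\zeta)^{O(d)}$. Every feasible $\mathcal L$ has moments bounded by $C_1p$. Hence $M$ draws estimate the objective within $\varepsilon p$, and the second constraint within $\varepsilon^2b_0/4$, uniformly in $\mathcal L$. The solution exhibited in Section V-C has slack $\varepsilon^2b_0/2$ in that constraint, so only constants change.

Small multiples of the uniform measure on the Euclidean ball give an interior point of (11). Maximizers in the definition of $\Phi_{\mathcal L}$ give separating hyperplanes. Both $\Phi_{\mathcal L}$ and $F_{\mathcal L}$ can be evaluated to exponentially small error in time $M$. The factor $1+3\varepsilon$ leaves room for numerical error in feasibility.

Each call can be given inverse-polynomial failure probability. A union bound over the $O(\varepsilon^{-2}p\log p)$ updates gives the probability and running time stated in Theorem 1.

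## VII. Conclusion

Sources that fill the ℓ₁ ball can be separated in quasi-polynomial time without independence, local dominance or sufficient scattering, even when most of the record consists of adversarial points of the ball. The interference is linear in the volume deficit, and this is unavoidable for deficits between $1/p$ and $1$. For the laws in the Corollary, the method also finds a near-global maximizer of the original SBCA objective.

The result is a complexity guarantee: its constants are large, and it does not analyze the subgradient iteration of [1]. Whether the exponent $\log(R/\varepsilon)$ can be replaced by a constant remains open.
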